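\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\vol}{\operatorname{Vol}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\wid}{\operatorname{width}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\SX}{\mathcal S_X}
\newcommand{\SY}{\mathcal S_Y}
\newcommand{\Ran}{\R_{\mathrm{an},\exp}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}

\begin{document}

\title{Smoothness and analyticity of the volumes \\ of generic logistic regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Fisher information volume of a logistic regression model is known to be continuous in the $n\times q$ design matrix $X$ at generic $X$, and Dowty has suggested that it might have a closed form there. We determine how far this continuity can be improved. The volume is shown to be smooth at every generic $X$, with $k^{th}$ derivatives locally bounded by $C^{k+1}(k!)^2$. It is real analytic at a generic $X$ if and only if $X$ is not resonant, which is an explicit condition on ties among the log-odds. Near a resonant $X$, the exponent $2$ cannot be lowered. When $n>q$, every generic design with an intercept is resonant, so the volume, as a function of all the entries of $X$, is not analytic there. Lastly, for all $n>q\ge1$, the volume of a generic model is shown not to be definable in $\Ran$. This excludes closed forms built from algebraic functions, exponentials, logarithms and integrals of semialgebraic functions.
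\end{abstract}

\section{Overview and context of results}

Let $X$ be a real $n\times q$ matrix of rank $q$, with rows $x_1,\dots,x_n$. The logistic regression model $\SX$ describes $n$ independent binary observations with log-odds $x_i\beta$, where $\beta\in\R^q$. Its Fisher information volume $\vol(\SX)$ normalises the Jeffreys prior and serves as a measure of complexity in minimum description length model selection.

Call $X$ {\em generic} if all of its $q\times q$ minors are non-zero. Dowty \cite{Dowty} proved that the volume is continuous at $X$ exactly when $X$ is generic, and suggested that a closed-form expression might exist for such $X$. In this paper we find the exact regularity of the volume on the generic matrices. All neighbourhoods are taken in the space of all $n\times q$ matrices.

A smooth function is of {\em Gevrey class $\nu$} if, on each compact set, its partial derivatives of order $k$ are bounded by $C^{k+1}(k!)^\nu$ for some $C$ and all $k$. Class $1$ consists of the real analytic functions. Our first result improves Dowty's continuity theorem.

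\begin{theorem}\label{T:smooth}
On the set of generic matrices, $\vol(\SX)$ is smooth and of Gevrey class $2$.
\end{theorem}

The volume density is analytic in $X$ and decays exponentially in $\beta$, so one might expect the volume to be analytic too. Whether it is depends on the following condition.

\begin{defn}[Resonant]
Let $X$ be generic. For $\beta\ne0$, let $r(\beta)>0$ be the $q^{th}$ smallest of $|x_1\beta|,\dots,|x_n\beta|$, and let
$$A(\beta)=\{i \mid x_i\beta=0 \mbox{ or } |x_i\beta|=r(\beta)\}.$$
Then $X$ is {\em resonant} if $|A(\beta)|>q$ for some $\beta\neq0$.
\end{defn}

When $q=1$, resonance means that the two smallest of the $|x_i|$ are equal. When $n=q+1$, it means that the column space of $X$ contains a non-zero vector with entries in $\{-1,0,1\}$. Resonant matrices form a set of measure zero, but they are common in practice: if $n>q$ then every generic design with an intercept is resonant, since some $\beta$ has $x_i\beta=1$ for all $i$.

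Our main result is the lower bound in part (b) of the next theorem.

\begin{theorem}\label{T:main}
Let $X$ be generic.
\begin{enumerate}
\item[(a)] If $X$ is not resonant then the volume is real analytic near $X$.
\item[(b)] If $X$ is resonant then every neighbourhood of $X$ contains a generic matrix with the following property. When a suitable row is multiplied by $1+\epsilon$, the Taylor series $\sum_k v_k\epsilon^k$ of the volume satisfies
$$\limsup_{k\to\infty}|v_k/k!|^{1/k}>0.$$
Hence the volume is not of Gevrey class $\nu$ on any neighbourhood of $X$, for any $\nu<2$. In particular, it is not analytic at $X$.
\end{enumerate}
\end{theorem}

Together with \cite{Dowty}, this divides the full-rank designs into three types. The volume is discontinuous at non-generic designs, smooth but not analytic at resonant ones, and analytic at all others.

Theorem \ref{T:main} also answers the closed-form question for a large class of expressions. The functions definable in the structure $\Ran$ include all those built in finitely many steps from real constants, algebraic functions, $\exp$, $\log$, analytic functions restricted to compact boxes, composition and case distinctions by inequalities. They also include convergent integrals of semialgebraic functions depending on parameters \cite{CLR}, such as elliptic integrals and the volumes of spherical or hyperbolic simplices.

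\begin{theorem}\label{T:closed}
If $n>q\ge1$ then $X\mapsto\vol(\SX)$, on the set of generic $n\times q$ matrices, is not definable in $\Ran$.
\end{theorem}

We know of no earlier regularity results beyond those of \cite{Dowty}. The Jeffreys prior of binomial regression is studied in \cite{CIK}. For binary covariates, \cite{BMR} evaluates the volume when there are only $q$ distinct rows and gives bounds and numerical estimates in other cases. The recent papers \cite{CPZ,DJS} estimate the size of the related Shtarkov sum.

Several of our tools are borrowed. The subdivision into cones is a form of sector decomposition \cite{Hepp}. Mellin transforms of powers of polynomials, and their continuation by integration by parts, are developed in \cite{NP,BFP}. We also use the half-plane property of determinantal polynomials \cite{COSW}, and the method of \cite{DMM} for deducing non-definability from a divergent series.

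Section \ref{S:density} gives two formulae for the volume density. Sections \ref{S:smooth} and \ref{S:analytic} prove Theorems \ref{T:smooth} and \ref{T:main}(a). Section \ref{S:lemmas} collects three analytic lemmas, which are used in Section \ref{S:resonant} to prove Theorem \ref{T:main}(b). We deduce Theorem \ref{T:closed} in Section \ref{S:closed} and conclude in Section \ref{S:conc}.

\section{The volume density}\label{S:density}

Throughout, $C$ and $\kappa$ denote large and small positive constants which may change from line to line, $e_i$ is a standard basis vector and $\R_+=[0,\infty)$. If $I$ is a set of indices then $Y_I$ consists of the corresponding rows of $Y$, and similarly for vectors.

The Fisher information matrix of $\SY$ is $Y^TDY$, where $D$ is diagonal with entries $\frac14\sech^2((Y\beta)_i/2)$. Replacing $\beta$ by $2\beta$ and using the Cauchy--Binet formula gives $\vol(\SY)=\int_{\R^q}h_Y(\beta)\,d\beta$, where
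\begin{equation}\label{E:h}
h_Y(\beta)^2=\sum_{|I|=q}(\det Y_I)^2\prod_{i\in I}\sech^2\lambda_i,\qquad \lambda=Y\beta .
\end{equation}

It is useful to factor out one term of this sum. Choose a sign for each row, a set $I_0$ of $q$ indices and an element $p\in I_0$. Define linear forms in $\lambda$ by $\phi_i=\pm\lambda_i$, using the chosen signs, and by
$$\psi_i=\phi_p-\phi_i\quad(i\in I_0),\qquad \psi_i=\phi_i-\phi_p\quad(i\notin I_0).$$
Since $\sech^2\lambda_i=4e^{-2\phi_i}(1+e^{-2\phi_i})^{-2}$, we have
\begin{equation}\label{E:factor}
h_Y(\beta)=\exp\Big(-\sum_{i\in I_0}\phi_i\Big)\,G\big(Y,(e^{-2\phi_i})_i,(e^{-2\psi_i})_i\big)
\end{equation}
for all $\beta$, where
$$G(Y,\xi,\chi)^2=4^q\sum_{|I|=q}(\det Y_I)^2\prod_{i\in I}(1+\xi_i)^{-2}\prod_{i\in I\triangle I_0}\chi_i .$$
If $Y$ is real and $\det Y_{I_0}\neq0$ then this sum is positive for $\xi,\chi\in[0,1]^n$, so $G$ is holomorphic near $\{Y\}\times[0,1]^{2n}$.

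\section{$\vol(\SX)$ is smooth at generic $X$}\label{S:smooth}

\begin{proof}[Proof of Theorem \ref{T:smooth}]
Let $X$ range over a compact set of generic matrices. Then $\max_{i\in I}|x_i\beta|\ge\kappa|\beta|$ for each $I$, so $h_X(\beta)\le Ce^{-\kappa|\beta|}$.

For small complex $\zeta$, we have $\cosh(x+\zeta)/\cosh x=1+O(|\zeta|)$ uniformly in real $x$. So if the entries of a complex matrix $Y$ are within $\kappa/(1+|\beta|)$ of those of $X$ then each term of (\ref{E:h}) changes by a factor within $1/2$ of $1$. The terms are positive at $X$, so the same holds for their sum. Hence $h_Y(\beta)$ is holomorphic on this polydisc and is bounded there by $2h_X(\beta)$.

By Cauchy's estimates, each derivative of order $k$ with respect to $X$ is at most $C^{k+1}k!(1+|\beta|)^ke^{-\kappa|\beta|}$. We may therefore differentiate under the integral sign, and the integral of this bound is at most $C^{k+1}(k!)^2$.
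\end{proof}

\section{$\vol(\SX)$ is analytic at non-resonant generic $X$}\label{S:analytic}

The polydiscs in the last proof shrink as $\beta$ grows. In the absence of resonance, we can prevent this with a piecewise linear change of variables.

Let $\theta$ be a vector of complex parameters near $\theta_0$. A linear form in $v\in\R^d$ is {\em stable} if each coefficient is holomorphic in $\theta$ and is either positive at $\theta_0$ or identically zero.

\begin{lemma}\label{L:cone}
Let $\ell_0,\dots,\ell_N$ be stable forms, with all coefficients of $\ell_0$ positive at $\theta_0$. If $g$ is holomorphic near $\{\theta_0\}\times[0,1]^N$ then
$$\int_{\R_+^d}e^{-\ell_0(v)}g\big(\theta,e^{-\ell_1(v)},\dots,e^{-\ell_N(v)}\big)\,dv$$
is holomorphic near $\theta_0$.
\end{lemma}

\begin{proof}
Fix $\kappa\le1/2$, and let $x$ be the value of $\ell_j(v)$ at $\theta_0$. On a neighbourhood of $\theta_0$ which does not depend on $v$, stability gives $|\ell_j(v)-x|\le\kappa x$. Hence $|e^{-\ell_j(v)}-e^{-x}|\le\kappa xe^{-x/2}\le\kappa$. For small $\kappa$, the integrand is therefore holomorphic on this neighbourhood, with a uniform bound which decays exponentially in $v$.
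\end{proof}

Suppose $\R^q$ is subdivided face-to-face into finitely many simplicial cones. A small motion of their generators extends to a map which is linear on each cone. This map differs from the identity by a map with small Lipschitz constant, so it is a homeomorphism, and the moved cones again subdivide $\R^q$.

\begin{proof}[Proof of Theorem \ref{T:main}(a)]
Choose such a subdivision so that the signs of the $x_i\beta$ and the order of the $|x_i\beta|$ are constant in the interior of each cone. On each cone, use (\ref{E:factor}) with these signs, with $I_0$ indexing the $q$ smallest of the $|x_i\beta|$ and with $p$ indexing the $q^{th}$ smallest. Then all $\phi_i$ and $\psi_i$ are non-negative on the cone when $Y=X$.

For each generator $\gamma$, choose $I\supseteq A(\gamma)$ with $|I|=q$, and move $\gamma$ to $Y_I^{-1}X_I\gamma$. This keeps $\lambda_i$ fixed for all $i\in A(\gamma)$. Now $p\in A(\gamma)$, and if $\phi_i$ or $\psi_i$ vanishes at $\gamma$ then $i\in A(\gamma)$. So all the $\phi_i$ and $\psi_i$ are stable in the co-ordinates given by the moved generators, with $\theta=Y$. Also $\sum_{I_0}\phi_i\ge r(\gamma)>0$ at each generator, and the Jacobian is holomorphic in $Y$. By Lemma \ref{L:cone}, each moved cone makes an analytic contribution to the volume.
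\end{proof}

\section{Three analytic lemmas}\label{S:lemmas}

The facts in this section are of a standard type, but we prove them in the forms that we need.

The {\em Borel transform} of a formal series $S=\sum_k s_k\epsilon^k$ is $\sum_k s_k\zeta^k/k!$. Let $\wid S$ be the supremum of those $\rho$ for which this converges near $0$ and extends holomorphically to the strip $|\im\zeta|<\rho$. Thus $\wid S=\infty$ exactly when $|s_k/k!|^{1/k}\to0$, which holds for every convergent series. The width of a smooth function of $\epsilon$ is that of its Taylor series at $0$.

\begin{lemma}\label{L:borel}
(a) The series of width at least $\rho$ are closed under addition, multiplication by convergent series and, when the constant term is zero, division by $\epsilon$.

(b) Let $b>0$ and let $\Phi(\sigma,\epsilon)$ be holomorphic near $\{|\im\sigma|<R\}\times\{0\}$. Then the series obtained from $\int_0^\infty e^{-bs}\Phi(\epsilon s,\epsilon)\,ds$ by termwise integration has width at least $bR$. If $\Phi$ depends only on $\sigma$ then its Borel transform is $b^{-1}\Phi(\zeta/b)$.
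\end{lemma}

\begin{proof}
The last statement follows from $\int_0^\infty e^{-bs}s^kds=k!/b^{k+1}$. Division by $\epsilon$ differentiates a Borel transform, and multiplication by $\epsilon^j$ integrates it $j$ times from $0$. On a compact convex set containing $0$, the latter operation has norm at most $C^j/j!$. This proves (a). It also proves (b), on writing $\Phi=\sum_j\epsilon^j\Phi_j(\sigma)$, since $|\Phi_j|\le C^{j+1}$ on each compact subset of the strip.
\end{proof}

\begin{lemma}\label{L:fourier}
Let $\Psi$ be a Schwartz function which extends holomorphically to $|\im\sigma|<\rho$. Suppose that $\hat\Psi(\omega)=\int\Psi(\sigma)e^{-\ii\omega\sigma}d\sigma$ extends holomorphically to $\re\omega\neq0$ and to a neighbourhood of $0$, with $|\hat\Psi(\omega)|\le Ce^{C|\omega|}$ for $|\re\omega|\ge1$. Then
$$\limsup_{\omega\to+\infty}\omega^{-1}\log|\hat\Psi(\omega)|\le-\rho .$$
\end{lemma}

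\begin{proof}
For large real $\sigma$, the function $\omega^2\hat\Psi(\omega)e^{\ii\omega\sigma}$ is bounded on the real axis and on the contour $\im\omega=\kappa+|\re\omega|$. By the Phragm\'en--Lindel\"of principle it is bounded between them, so the Fourier inversion integral can be moved to this contour. The resulting formula shows that $\Psi$ decays exponentially as $\re\sigma\to+\infty$, uniformly in the strip. The reflected contour does the same for $\re\sigma\to-\infty$. So the integral defining $\hat\Psi$ can be moved to $\im\sigma=-\rho'$ for any $0<\rho'<\rho$.
\end{proof}

\begin{lemma}\label{L:psh}
Let $U_1,U_2,\dots$ be plurisubharmonic and uniformly bounded above on a connected open set $\mathcal U\subseteq\C^d$.
\begin{enumerate}
\item[(a)] If $U_k\to-\infty$ pointwise on a non-empty open subset of $\mathcal U\cap\R^d$ then this holds on all of $\mathcal U$.
\item[(b)] If $0\in\mathcal U$ and $\limsup_k U_k\le b$ pointwise on a cube $(0,\rho)^d$ then $\limsup_k U_k(t^{(k)})\le b$ for every complex sequence $t^{(k)}\to0$.
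\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $U_k\le0$ and that $\rho$ is small. Let $\varpi(\zeta)>0$ be the harmonic measure of the slit in $\{|\zeta|<\rho\}\setminus[0,\rho)$. Bounding $U_k$ by its harmonic average in one variable at a time and applying Fatou's lemma gives
$$\limsup_kU_k(t)\le b\prod_j\varpi(t_j)$$
on the product of the slit discs. Since $\varpi(\zeta)\to1$ as $\zeta\to0$, part (b) follows from the sub-mean-value inequality on small balls and Fatou's lemma. For (a), translate and take $b=-\infty$ to see that $U_k\to-\infty$ on an open subset of $\mathcal U$. The sub-mean-value inequality spreads this through $\mathcal U$.
\end{proof}

\section{$\vol(\SX)$ is not analytic at resonant $X$}\label{S:resonant}

To motivate the proof, consider the design $[1+\epsilon\ \ 1]^T$. For large $\beta=s$, its density behaves like $2e^{-s}\Phi(\epsilon s)$, where $\Phi(\sigma)=\sqrt{1+e^{-2\sigma}}$. This function has a finite radius of convergence, and integration against $e^{-s}$ multiplies its $k^{th}$ Taylor coefficient by $k!$.

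In general there is a similar leading term, and we must show that its divergence is not cancelled by the other terms. Its singularities are hard to locate, so we argue indirectly. If the Borel transforms were entire near $X$ then this property would propagate along a family of designs. Near one corner of the family, it would contradict the decay rate of a beta function.

\subsection{Reduction to a single resonance}

\begin{lemma}\label{L:simple}
Every generic resonant matrix is a limit of generic matrices for which $|A(\gamma_0)|=q+1$ for some $\gamma_0$, and $|A(\beta)|\le q$ whenever $\beta$ is not a multiple of $\gamma_0$.
\end{lemma}

\begin{proof}
Choose $\gamma_0$ with $r(\gamma_0)=1$ and a set $A\subseteq A(\gamma_0)$ with $q+1$ elements. Perturb the rows in $A(\gamma_0)\setminus A$ so that their values $|x_i\gamma_0|$ increase slightly. Then $r(\gamma_0)=1$ still holds, and $A(\gamma_0)=A$. These properties persist near $X$ in the affine space $\mathcal H=\{Y\mid Y_A\gamma_0=X_A\gamma_0\}$.

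Any resonance of a generic $Y$ gives an equation $\det[Y_{A'}\mid s']=0$, where $|A'|=q+1$ and $s'\in\{-1,0,1\}^{A'}$ has at least two non-zero entries. There are finitely many such equations. So it suffices to show that none holds identically on $\mathcal H$, except when $(A',s')=(A,\pm X_A\gamma_0)$.

If $A'=A$, this is because the column space of $Y_A$ can be any hyperplane containing $X_A\gamma_0$. Otherwise, choose $j\in A'\setminus A$. The equation prescribes the value of row $j$ on the non-zero vector $Y_{A'\setminus\{j\}}^{-1}s'_{A'\setminus\{j\}}$, but row $j$ is unconstrained in $\mathcal H$.
\end{proof}

It is enough to prove Theorem \ref{T:main}(b) for the matrices in Lemma \ref{L:simple}, so fix one and call it $X$. Changing the signs of rows does not affect (\ref{E:h}), so assume that $\tau=X\gamma_0$ has non-negative entries and that $r(\gamma_0)=1$. Define
$$Z=\{i\mid\tau_i=0\},\quad B=\{i\mid0<\tau_i<1\},\quad T=\{i\mid\tau_i=1\},\quad A=Z\cup T,$$
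and let $m=q-|Z|-|B|$, so that $1\le m<|T|$. Put $a=m+\sum_{i\in B}\tau_i$. Let $\Lambda$ be the set of positive numbers among the $2\tau_i$ and $2|1-\tau_i|$, and let $\delta=\min\Lambda$.

The rows in $A$ satisfy one linear relation $\sum_Ac_ix_i=0$. Every $c_i$ is non-zero, and $\sum_Tc_i=0$.

\subsection{A family of designs}

Let $x_*$ be a row with index in $B$, or let $x_*=\sum_Tx_i$ if $B$ is empty. The map $\gamma\mapsto X_T\gamma$ identifies the cone $\{\gamma\mid X_Z\gamma=0,\ X_T\gamma\ge0\}$ with $\{t\in\R_+^T\mid\sum_Tc_it_i=0\}$, whose extreme rays have exactly two non-zero co-ordinates. Since $x_*\gamma_0>0$, the form $x_*$ is positive on one of these rays. Number the rows so that its two non-zero co-ordinates are $1$ and $2$, normalise $c_1=1$ and put $T'=T\setminus\{1,2\}$.

For $t\in\R^{T'}$, define $\gamma(t)$ by
$$X_Z\gamma(t)=0,\qquad x_1\gamma(t)=1,\qquad X_{T'}\gamma(t)=t,$$
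and write $t_1=1$ and $t_2=x_2\gamma(t)$. Let $\Pi$ be the open convex set on which $x_*\gamma(t)>0$ and $t_j>0$ for all $j\in T$. It contains $\mathbf 1=(1,\dots,1)$ and a cube $(0,\rho)^{T'}$. If $T'$ is empty then $\Pi$ is a point, and the uses of Lemma \ref{L:psh} below are trivial.

For $t\in\Pi$, let $X(t)$ have rows
$$x_i\quad(i\in Z),\qquad x_i/t_i\quad(i\in T),\qquad x_i+\frac{\tau_i-x_i\gamma(t)}{x_*\gamma(t)}\,x_*\quad(i\notin A).$$
This matrix need not be generic, but it has the following properties.
\begin{enumerate}
\item[(i)] $X(\mathbf 1)=X$ and $X(t)\gamma(t)=\tau$.
\item[(ii)] The relation among its rows in $A$ is $c(t)$, where $c_j(t)=c_jt_j$ on $T$ and $c_j(t)=c_j$ on $Z$.
\item[(iii)] If $J\subseteq T$ and $|J|=m$ then $\det X(t)_{Z\cup B\cup J}$ equals $\det X_{Z\cup B\cup J}/\prod_Jt_j$ times a positive factor independent of $J$.
\item[(iv)] The sum of its rows in $B$ is $\alpha(t)^TX(t)_A$ for a unique $\alpha(t)\in\R^A$ with $\alpha_1(t)=0$. The function $\alpha$ extends holomorphically near $t=0$, because $x_*\gamma(0)>0$.
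\end{enumerate}
For $\theta=(t,\epsilon)$, let $Y=Y(\theta)$ be $X(t)$ with row $1$ multiplied by $1+\epsilon$. Also define
\begin{equation}\label{E:R}
R(t)=\frac\pi4\sum_{j\in T}|c_j(t)|+\frac\pi2\sum_{j\in Z}|c_j(t)| .
\end{equation}

The leading term $h^0$ of $h_Y$ in the direction $\gamma(t)$ is obtained from (\ref{E:h}) by keeping only the sets $I=Z\cup B\cup J$ with $J\subseteq T$, and replacing $\sech\lambda_i$ by $2e^{-\lambda_i}$ for $i\notin Z$. To describe it, put
$$P(w)=\sum_{J\subseteq T,\,|J|=m}(\det X_{Z\cup B\cup J})^2\prod_{j\in J}w_j,$$
$$F_t(\lambda)=P\big((t_j^{-2}e^{-2\lambda_j})_{j\in T}\big)^{1/2}\prod_{j\in Z}\sech\lambda_j,\qquad f(\lambda)=e^{-\alpha(t)\cdot\lambda}F_t(\lambda)$$
for $\lambda\in\R^A$. By (iii) and (iv), up to a positive factor depending only on $t$,
\begin{equation}\label{E:h0}
h^0(\beta)=f\big(Y_A\beta-\log(1+\epsilon)e_1\big).
\end{equation}
Note that $f(\lambda+s\tau_A)=e^{-as}f(\lambda)$.

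By Cauchy--Binet, $P(w)$ is a positive multiple of $\det\sum_Tw_j\bar x_j^T\bar x_j$, where $\bar x_j\in\R^m$ is $x_j$ modulo the rows in $Z\cup B$. A complex symmetric matrix with positive definite real part is non-singular, so
\begin{equation}\label{E:hpp}
P(w)\neq0\quad\mbox{if $\re w_j>0$ for all $j\in T$.}
\end{equation}

\subsection{The volume near the resonant ray}

For $\lambda\in\R^A$, let $r$ be the $m^{th}$ smallest entry of $\lambda_T$ and let $u_i=|\lambda_i-r\tau_i|$. These functions are linear on each {\em cell}
$$\Big\{r\tau_A+\sum_{i\in A\setminus\{p\}}\varsigma_iu_ie_i\ \Big|\ r\in\R,\ u_i\ge0\Big\},$$
where $p\in T$ and the signs $\varsigma_i$ are negative for exactly $m-1$ indices in $T\setminus\{p\}$. The cells subdivide $\R^A$ face-to-face. On each cell,
\begin{equation}\label{E:cell}
F_t(\lambda)=e^{-mr-\sum_in_iu_i}\,g\big((e^{-2u_i})_i\big),
\end{equation}
where $g$ is holomorphic near the unit cube. Here $n_i=1$ for $i\in Z$, while $n_i=\min(\varsigma_i,0)$ for $i\in T\setminus\{p\}$.

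For a small $\eta\in(0,1)$, let
$$\Omega=\Big\{\lambda\in\R^A\ \Big|\ \sum_iu_i\le\eta r\Big\},\qquad\Omega_\theta=\{\beta\mid Y_A\beta\in\Omega\},$$
and let $L(t,\epsilon)$ and $L^0(t,\epsilon)$ be the integrals of $h_Y$ and $h^0$ over $\Omega_\theta$.

We need a second rule for moving generators as $\theta$ moves away from a point $\theta_0=(t,0)$. The matrix $Y_A$ identifies $\R^q$ with a hyperplane $H_\theta\subseteq\R^A$. By (ii), $H_{\theta_0}$ contains no vector of the form $s\tau_A\pm e_i$. Call a pointed polyhedral cone {\em transverse} if it lies in a cell and its extreme rays are spanned by such vectors. The boundary $\partial\Omega$ is a union of transverse cones.

Given a non-zero point of $H_{\theta_0}$ in a transverse cone, choose an extreme vector of the smallest face containing it. Move the point by adding the multiple of this vector which keeps it in $H_\theta$. The motion is analytic and stays in that face, so it makes the $u_i$ stable. The sections of the cone by $H_\theta$ have the same face structure for all real $\theta$ near $\theta_0$, and a continuous face-preserving map between such polytopes is onto. So this rule carries a subdivision of the old section to a subdivision of the new one.

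\begin{lemma}\label{L:local}
Let $\Pi_0\subseteq\Pi$ be a compact convex neighbourhood of $\mathbf 1$, and let $\eta$ be small enough. Then $L$ and $L^0$ are smooth near $\epsilon=0$ for each $t\in\Pi_0$, and:
\begin{enumerate}
\item[(a)] $\vol(\SY)-2L(t,\epsilon)$ is analytic near $(\mathbf 1,0)$;
\item[(b)] the coefficients $l_k(t)$ of $\epsilon^k$ in the Taylor series of $L$ extend holomorphically to a fixed complex neighbourhood of $\Pi_0$, where $|l_k|\le C^{k+1}k!$;
\item[(c)] $\wid\big(L(t,\cdot)-L^0(t,\cdot)\big)\ge(a+\delta)R(t)$ for all $t\in\Pi_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For non-zero $\beta\in\Omega_\theta$ we have $Y\beta/r=\tau+O(\eta)$, uniformly on $\Pi_0$. So $r$ is the $q^{th}$ smallest of the $|\lambda_i|$, and each cell determines a choice of signs, $I_0$ and $p$ in (\ref{E:factor}). With this choice, $\phi_i=u_i$ for $i\in Z$ and $\psi_i=u_i$ for $i\in T$, and all the other $\phi_i$ and $\psi_i$ are positive. Also $Z\cup B\subseteq I_0\subseteq Z\cup B\cup T$, so $\det Y_{I_0}\ne0$ by (iii).

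For (a), take $\theta_0=(\mathbf 1,0)$. Subdivide $\R^q$ as in Section \ref{S:analytic}, compatibly with $\pm\Omega_{\theta_0}$ and the faces of their boundaries. Move the generators on these boundaries by the second rule. Move those outside by the rule of Section \ref{S:analytic}, which is possible because they have $|A(\gamma)|\le q$. The moved outer cones subdivide the complement of $\pm\Omega_\theta$, and Lemma \ref{L:cone} applies to each of them. Since $h_Y$ is even, this proves (a).

Now fix any $\theta_0=(t,0)$ with $t\in\Pi_0$, and write $R=R(t)$. Define $y\in\R^A$ by
$$y_j=\frac{\pi}{4R}\sign c_j\quad(j\in T),\qquad y_j=\frac{\pi}{2R}\sign c_j\quad(j\in Z).$$
Then $c(t)\cdot y=1=c_1(t)$, so $y=X(t)_A\gamma'+e_1$ for some $\gamma'$. By (i), $Y(\gamma(t)+\epsilon\gamma')=\tau+\epsilon y(\theta)$ near $\theta_0$, where $y(\theta)$ is holomorphic and $y(\theta_0)_A=y$.

Subdivide $\partial\Omega_{\theta_0}$, move its generators $\gamma_j$ by the second rule and join the resulting cones to $\gamma(t)+\epsilon\gamma'$. This subdivides $\Omega_\theta$ into cones
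$$\beta=s(\gamma(t)+\epsilon\gamma')+\sum_{j=1}^{q-1}v_j\gamma_j(\theta),\qquad s,v_j\ge0 .$$
In these co-ordinates we may differentiate in $\epsilon$ under the integral signs, by the argument of Section \ref{S:smooth}. Indeed, the integrands decay exponentially, and each minor depends on $\epsilon$ at most through a factor $1+\epsilon$.

Each exponent $2\phi_i$ or $2\psi_i$ is now the sum of a term $bs$ with $b\in\Lambda\cup\{0\}$, a holomorphic multiple of $\epsilon s$ and a stable form in $v$. The same holds for $\sum_{I_0}\phi_i$, with $b=a$. Replace $\epsilon s$ by a variable $\sigma$ and the numbers $(e^{-bs})_{b\in\Lambda}$ in the arguments of $G$ by variables $\mathbf d$. Integrating over $v$ and summing over the cones gives a function $W$ with
\begin{equation}\label{E:W}
L=\int_0^\infty e^{-as}W\big(\theta,\epsilon s,(e^{-bs})_{b\in\Lambda}\big)\,ds,\qquad L^0=\int_0^\infty e^{-as}W(\theta,\epsilon s,0)\,ds .
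\end{equation}

By Lemma \ref{L:cone}, $W$ is holomorphic near $\{\theta_0\}\times\{0\}\times[0,1]^\Lambda$. Cauchy's estimate on the disc $|\epsilon|\le\kappa/(1+s)$ then shows that $l_k$ is holomorphic on a neighbourhood of $t$ independent of $k$, with
$$|l_k|\le C\kappa^{-k}\int_0^\infty e^{-as}(1+s)^kds\le C^{k+1}k! .$$
This proves (b), by compactness.

We claim that $W$ is also holomorphic near $\{\theta_0\}\times\{|\im\sigma|<R\}\times\{0\}$. To apply Lemma \ref{L:cone}, we check that $G^2$ has no poles or zeros there when the exponentials of the stable forms are replaced by variables in $[0,1]$. For $j\in Z$ we have $|\im2\sigma y_j|<\pi$, so there are no poles. If the variables are all positive then $G^2$ is a non-zero multiple of $P(w)$, where each $w_j$ is a positive multiple of $e^{-2\sigma y_j}$. Since $|\im2\sigma y_j|<\pi/2$ for $j\in T$, this is non-zero by (\ref{E:hpp}). The same holds when some variables vanish, by Hurwitz's theorem, because $G^2>0$ for real $\sigma$. The set in question is simply connected, so $G$ is holomorphic near it, proving the claim.

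Expand $W$ in $\mathbf d$, with a remainder of order $N$. The constant term contributes $L^0$ to (\ref{E:W}). Every other monomial contributes a series of width at least $(a+\delta)R$, by Lemma \ref{L:borel}(b). The remainder is at most $C_Ne^{-N\delta s}$ for $|\epsilon|\le\kappa/(1+s)$, where $\kappa$ does not depend on $N$. By Cauchy's estimate, it contributes a series whose Borel transform converges for $|\zeta|<\kappa N\delta$. Letting $N\to\infty$ proves (c).
\end{proof}

\subsection{The Mellin transform of the leading term}

Let $z\in\C^T$ satisfy $\sum_Tz_j=-m$. Then $e^{-z\cdot\lambda}P(e^{-2\lambda})^{1/2}$, as a function on $\R^T$, is unchanged when a constant is added to all the $\lambda_j$. Divide $\R^T$ into cells as above, omitting the co-ordinates in $Z$. By (\ref{E:cell}), the integral of this function over the part of a cell with $\lambda_1=0$ is
\begin{equation}\label{E:mellin}
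\int_{\R_+^{T\setminus\{p\}}}e^{-\sum_jb_ju_j}g\big((e^{-2u_j})_j\big)\,du,\qquad b_j=\begin{cases}z_j&\mbox{if }\varsigma_j=1,\\-z_j-1&\mbox{if }\varsigma_j=-1.\end{cases}
\end{equation}
This converges when all $\re b_j>0$.

\begin{lemma}\label{L:mellin}
The integrals (\ref{E:mellin}) continue meromorphically in $z$. If $M(z)$ is their sum then
$$E(z)=M(z)\prod_{j\in T}\sin\pi z_j$$
is entire on the hyperplane $\sum_Tz_j=-m$, with $|E(z)|\le Ce^{C|z|}$. Further, suppose that $z_j=-1$ for $m-1$ chosen indices in $T'$ and $z_j=0$ for the rest of $T'$. If $z_2=-\ii\omega+O(1)$ as $\omega\to+\infty$ then
\begin{equation}\label{E:corner}
\omega^{-1}\log|E(z)|\to3\pi/2 .
\end{equation}
\end{lemma}

\begin{proof}
The substitution $w_j=e^{-2u_j}$ turns (\ref{E:mellin}) into a multiple of $\int g(w)\prod_jw_j^{b_j/2-1}dw$ over the unit cube. The integral over each $[0,1]$ equals $(e^{\pi\ii b_j}-1)^{-1}$ times the integral over a fixed loop near $[0,1]$ which starts at $1$ and encircles $0$. The loop integrals are entire of exponential type, and so are the quotients $\sin(\pi z_j)/(e^{\pi\ii b_j}-1)$. This proves the first claims.

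At the stated values of $z_{T'}$, the sines annihilate every cell except those with $p\in\{1,2\}$ and $b_j=0$ for all $j\in T'$. There are two such cells, and in each the residue sets $w_j=0$ for $j\in T'$. What remains is a non-zero constant times $\sin\pi z_1\sin\pi z_2$ times the sum of the continued integrals of
$$e^{-z_2x}(K_1+K_2e^{-2x})^{1/2}$$
over $x\ge0$ and $x\le0$. Here $K_1,K_2>0$ are coefficients of $P$, and $z_1+z_2=-1$. Euler's beta integral, continued in the exponent of the bracket, evaluates this sum as
$$K_1^{-z_1/2}K_2^{-z_2/2}\,\frac{\Gamma(z_1/2)\Gamma(z_2/2)}{2\Gamma(-1/2)} .$$
By Stirling's formula its modulus is $e^{-\pi\omega/2+o(\omega)}$, while the two sines contribute $e^{2\pi\omega+O(1)}$.
\end{proof}

Define $z(t,\omega)\in\C^A$ by
$$z_j=\alpha_j(t)+\ii\omega c_j(t)\quad(j\neq1),\qquad\sum_{j\in T}z_j=-m .$$
For $t\in\Pi$ we then have $\im z_j=c_j(t)\re\omega$ for all $j\in A$, including $j=1$.

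\begin{lemma}\label{L:decay}
In the setting of Lemma \ref{L:local}, if $t\in\Pi_0$ and $\wid L^0(t,\cdot)\ge(a+\delta)R(t)$ then
\begin{equation}\label{E:decay}
\limsup_{\omega\to+\infty}\omega^{-1}\log|E(z(t,\omega)_T)|\le\frac\pi4\Big(3-\frac\delta a\Big)\sum_{j\in T}|c_j(t)| .
\end{equation}
\end{lemma}

\begin{proof}
We first replace $f$ by a function which decays away from the resonant ray. If $\varphi$ is $f$ or a linear combination of its derivatives, put
$$\mathcal L[\varphi](\epsilon)=\int_{\Omega_\theta}\varphi\big(Y_A\beta-\log(1+\epsilon)e_1\big)\,d\beta .$$
This is smooth in $\epsilon$, as before. Let $c^\epsilon$ be $c(t)$ with its first entry divided by $1+\epsilon$. It is normal to $H_\theta$, and $c^\epsilon\cdot\tau_A=-\epsilon/(1+\epsilon)$. Apply the divergence theorem along the vector $(c^\epsilon\cdot\tau_A)e_j-c_j^\epsilon\tau_A\in H_\theta$. The derivative of $\varphi$ along $\tau_A$ is $-a\varphi$, so
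$$-\frac{\epsilon}{1+\epsilon}\,\mathcal L[\partial_j\varphi]+ac_j^\epsilon\,\mathcal L[\varphi]$$
is a sum of integrals over the moved cones in $\partial\Omega_\theta$. These are analytic by (\ref{E:cell}) and Lemma \ref{L:cone}. So by (\ref{E:h0}), Lemma \ref{L:borel}(a) and induction, every $\mathcal L[\varphi]$ has width at least $(a+\delta)R(t)$.

We apply this to
$$\tilde f(\lambda)=e^{-\alpha(t)\cdot\lambda}\,Q(\partial)F_t(\lambda),\qquad Q(z)=\prod_{j\in A}\prod_{k=-N}^N(z_j-k),$$
where $N$ is large. On a cell, $\partial_j=\pm\partial/\partial u_j$ for $j\neq p$. So $Q(\partial)$ removes the terms of (\ref{E:cell}) of degree at most $N$ in any $e^{-u_j}$, and $Q(\partial)F_t$ has the form (\ref{E:cell}) with all $n_j>N$. Hence $\tilde f$ decays exponentially on the half-space $\lambda_1\ge0$, and also on a complex neighbourhood of it of fixed width.

The closure of $\{\lambda_1\ge0\}\setminus\Omega$ meets each cell in a transverse cone. So by Lemma \ref{L:cone}, enlarging the domain of $\mathcal L[\tilde f]$ to $\{x_1\beta\ge0\}$ changes it by an analytic function. Write $\beta=s\gamma(t)+v$ with $x_1v=0$. The enlarged integral is a constant multiple of
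$$\int_0^\infty e^{-as}\Phi\big(\epsilon(s-s_\epsilon)\big)\,ds,\qquad\Phi(\sigma)=\int_{x_1v=0}\tilde f\big(X(t)_Av+\sigma e_1\big)\,dv,$$
where $s_\epsilon=\epsilon^{-1}\log(1+\epsilon)$ and $\Phi$ is holomorphic in a strip about $\R$. Up to an analytic term, this is $e^{-as_\epsilon}\int_0^\infty e^{-as}\Phi(\epsilon s)\,ds$. So Lemma \ref{L:borel} shows that $\Phi$ extends holomorphically to $|\im\sigma|<(1+\delta/a)R(t)$.

We now calculate the Fourier transform of $\Psi(\sigma)=e^{a\sigma}\Phi(\sigma)$. The point $\lambda=X(t)_Av+\sigma(e_1-\tau_A)$ ranges over the hyperplane $\lambda_1=0$, it satisfies $c(t)\cdot\lambda=\sigma$, and $\Psi(\sigma)=\int\tilde f(\lambda)\,dv$. So $\Psi$ is a Schwartz function and, with $z=z(t,\omega)$, the transform $\hat\Psi(\omega)$ is a non-zero constant times
\begin{equation}\label{E:ft}
\int_{\lambda_1=0}e^{-z\cdot\lambda}Q(\partial)F_t(\lambda)\,d\lambda=Q(z)M(z_T)\prod_{j\in T}t_j^{z_j}\prod_{j\in Z}\frac{\pi}{\cos(\pi z_j/2)} .
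\end{equation}
To verify (\ref{E:ft}), first translate $\lambda_j$ by $\log t_j$ for $j\in T$, which reduces it to the case of $F_{\mathbf 1}$. Then regard $z$ as variable, subject to $\sum_Tz_j=-m$, integrate by parts on each cell where its integrals converge, and continue meromorphically. The boundary terms of adjacent cells cancel, so each $\partial_j$ contributes a factor $z_j$. The factors for $j\in Z$ come from $\int e^{-zx}\sech x\,dx=\pi/\cos(\pi z/2)$.

By (\ref{E:ft}) and Lemma \ref{L:mellin}, $\Psi$ satisfies the hypotheses of Lemma \ref{L:fourier} with $\rho=(1+\delta/a)R(t)$. The modulus of $\cos(\pi z_j/2)$ grows like $e^{\pi|c_j(t)|\omega/2}$, so (\ref{E:R}) gives
$$\limsup_{\omega\to+\infty}\omega^{-1}\log|M(z_T)|\le-\Big(1+\frac\delta a\Big)\frac\pi4\sum_{j\in T}|c_j(t)| .$$
The sines in $E$ add $\pi\sum_T|c_j(t)|$ to this rate, which proves (\ref{E:decay}).
\end{proof}

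\subsection{The lower bound on the Taylor coefficients}

\begin{proof}[Proof of Theorem \ref{T:main}(b)]
The matrices $X(t)$ are generic and close to $X$ when $t$ is near $\mathbf 1$. So if the theorem fails then $\epsilon\mapsto\vol(\SY)$ has infinite width for all real $t$ near $\mathbf 1$.

Take any $\Pi_0$ and $\eta$ as in Lemma \ref{L:local}. By parts (a) and (b) of that lemma, the functions $k^{-1}\log|l_k(t)/k!|$ satisfy the hypotheses of Lemma \ref{L:psh}(a). Hence $\wid L(t,\cdot)=\infty$ throughout $\Pi_0$. Lemmas \ref{L:local}(c) and \ref{L:decay} then give (\ref{E:decay}) on $\Pi_0$. Since (\ref{E:decay}) does not involve $\eta$, and $\Pi_0$ was arbitrary, it holds for all $t\in\Pi$.

Now consider $U_k(t)=k^{-1}\log|E(z(t,k)_T)|$. By (iv) and Lemma \ref{L:mellin}, these functions are plurisubharmonic and uniformly bounded above on a complex neighbourhood of $t=0$. As $t\to0$ we have $c_2(t)\to-1$ and $\sum_T|c_j(t)|\to2$. So (\ref{E:decay}) gives
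$$\limsup_kU_k(t)\le\frac{3\pi}2-\frac{\pi\delta}{4a}$$
on a small cube $(0,\rho)^{T'}$. By Lemma \ref{L:psh}(b), the same bound holds along any complex sequence $t^{(k)}\to0$.

Let $z_j^*\in\{-1,0\}$, for $j\in T'$, be the special values in Lemma \ref{L:mellin}. The equations $z_j(t,k)=z_j^*$ can be written as
$$c_jt_j+\frac{\alpha_j(t)-z_j^*}{\ii k}=0\qquad(j\in T').$$
By the implicit function theorem, they have complex solutions $t^{(k)}=O(1/k)$. For these solutions $z_2=-\ii k+O(1)$, so $U_k(t^{(k)})\to3\pi/2$ by (\ref{E:corner}). This contradiction proves the lower bound.

Lastly, if the volume were of Gevrey class $\nu<2$ near $X$ then we would have $|v_k|\le C^{k+1}(k!)^{\nu-1}$, and so $|v_k/k!|^{1/k}\to0$, at every nearby matrix.
\end{proof}

\section{$\vol(\SX)$ has no closed form in $\Ran$}\label{S:closed}

We use the following result of van den Dries, Macintyre and Marker \cite[\S5]{DMM}. If a function $(x_0,\infty)\to\R$ is definable in $\Ran$ and has an asymptotic expansion $\sum_kv_kx^{-k}$ as $x\to\infty$, then the power series $\sum_kv_k\epsilon^k$ has a positive radius of convergence.

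\begin{proof}[Proof of Theorem \ref{T:closed}]
The matrix with rows $(1,i,\dots,i^{q-1})$, for $i=1,\dots,n$, is generic and has an intercept, so it is resonant. Take a nearby matrix and a row as in Theorem \ref{T:main}(b), and multiply this row by $1+1/x$, where $x>0$. The resulting matrices are generic. By Theorem \ref{T:smooth}, their volume has the asymptotic expansion $\sum_kv_kx^{-k}$, and by Theorem \ref{T:main}(b) this series diverges. So this function of $x$ is not definable in $\Ran$, and hence neither is the volume.
\end{proof}

\section{Conclusions}\label{S:conc}

The continuity of the volume at generic designs improves to Gevrey regularity of class $2$. It improves further, to analyticity, exactly at the non-resonant designs. At a resonant design, the obstruction comes from a ray in parameter space along which the largest terms of the Cauchy--Binet sum are tied, and it rules out every Gevrey class below $2$.

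When $n>q$, this obstruction also rules out a formula in $\Ran$ valid for all generic designs. Our results do not exclude formulae which use functions outside this structure, such as the gamma function at unbounded arguments. Nor do they determine the analytic points of the volume when only perturbations which keep an intercept are allowed.

\end{document}
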